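# On Local Polynomial Forecasting for Smoother-than-Lipschitz Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a polynomial to nearby past states is a classical way to forecast a chaotic time series. Farmer and Sidorowich, and Casdagli, proposed scaling laws for its error in the late 1980s, but beyond constant fits these have remained heuristic. We settle both laws for typical orbits and slowly growing neighbourhoods, without mixing or hyperbolicity assumptions. The law for direct forecasts is true. The law for iterated forecasts is false for plain iteration, but holds once the forecast is kept where the data determine the map, and it cannot be improved for rapidly mixing systems. This also gives a general predictor which, given enough smoothness, passes the entropy horizon of Viswanath, Liang and Serkh. Our proofs turn an eluder-dimension count for smooth functions, developed for bandit problems, into a recurrence theorem for stationary processes.

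## 1 Introduction

Local polynomial forecasting (Farmer and Sidorowich, 1987; Casdagli, 1989) predicts a dynamical system from a record of its past. It needs no model of the system, and it is a standard tool of nonlinear time series analysis. It is difficult to analyse, however. The data form a single deterministic orbit and typically lie on a fractal, so the usual conditions for a stable polynomial fit are unavailable.

Grant and Leslie (2020) faced a similar lack of control over the design in their study of Thompson Sampling. They bounded the eluder dimension of functions on an interval with $M$ Lipschitz derivatives. Their idea is that a region of width $\epsilon^{1/(M+1)}$ has room for only a few points at which such a function is not already determined, to accuracy $\epsilon$, by the earlier points. This count holds for every sequence, and so it holds for orbits. In this paper we combine it with stationarity to determine how far ahead a smooth chaotic system can be forecast.

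### 1.1 Forecasting Problems

A forecaster sees $N$ steps of an orbit of an unknown map and must predict the state $T$ steps after the last one. Let $D$ be the information dimension of the invariant measure and $\lambda$ the largest Lyapunov exponent. Farmer and Sidorowich (1987, 1988) and Casdagli (1989) conjectured error laws for fits of degree $q-1$, on the basis of heuristics and simulations. In their usual form, the laws say that a *direct* forecast, which fits the $T$-step map, has error

$$\lesssim N^{-q/D}e^{q\lambda T},\tag{1}$$

and that an *iterated* forecast, which applies a fitted one-step map $T$ times, has error

$$\lesssim N^{-q/D}e^{\lambda T}.\tag{2}$$

According to (2), iteration multiplies the useful forecast horizon by $q$.

Viswanath et al. (2013) posed a related problem. If the entropy is $h$, the longest stretch of the future that has a copy in the record has length about $(\log N)/h$ (Wyner and Ziv, 1989; Ornstein and Weiss, 1993). They argued that existing predictors fall well short of this horizon. They derived a better predictor for toral automorphisms and left open the construction of a general one.

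### 1.2 Local Polynomial Forecasting

To predict from a state $y$, the forecaster finds the $k$ past states nearest to $y$, regresses their successors on them with a polynomial, and evaluates the polynomial at $y$. The heuristic behind (1) and (2) is that the neighbours lie within distance $N^{-1/D}$, so the Taylor remainder has size $N^{-q/D}$.

This reasoning has two gaps when $q\ge2$. First, the neighbours may lie very close to an algebraic variety which misses $y$, and the fit then magnifies the remainder. Second, an iterated forecast leaves the attractor, and the data need not constrain the fitted map in the direction in which it leaves. We show that the first event is rare for every stationary process. The second can destroy (2), but it can be prevented.

### 1.3 Model

Fix integers $d\ge1$ and $q\ge2$. Write $B(y,r)$ for a closed Euclidean ball and

$$\|g\|_{q,B}=\max_{0\le j\le q}\sup_{x\in B}\|D^jg(x)\|,$$

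omitting $B$ when it is $\mathbb R^d$. Let $f:\mathbb R^d\to\mathbb R^d$ be $C^q$ with $\|f\|_q<\infty$. Let $\mu$ be an ergodic invariant probability measure supported in $B(0,R)$, $R\ge1$, whose largest Lyapunov exponent $\lambda$ is positive. Let $D>0$ satisfy

$$\limsup_{r\to0}\frac{\log\mu(B(x,r))}{\log r}\le D\quad\text{for }\mu\text{-almost every }x.\tag{3}$$

If $\mu$ is exact dimensional, $D$ may be taken to be its information dimension.

The model covers a $C^q$ system on a closed manifold observed through a $C^q$ embedding, such as a delay embedding (Takens, 1981). To see this, compose the embedded map with a $C^q$ retraction onto the image and apply a smooth cutoff. Neither $D$ nor $\lambda$ changes.

Let $(X_i)_{i\in\mathbb Z}$ be the stationary process with marginal $\mu$ and $X_{i+1}=f(X_i)$. The *record* is $X_{-N},\dots,X_0$. Put

$$n=\lceil\log_2N\rceil,\qquad \eta=2^{-n^2},$$

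and let $k=k_N$ be any sequence with $n^{10}\le k\le N^{o(1)}$. We have not optimised the exponent 10.

The *design* is the set of times $\{-N,\dots,-n^2\}$. For $y\in\mathbb R^d$, let $J(y)$ be the $k$ design times whose states are nearest to $y$, with ties broken by a fixed rule. Let $\rho(y)$ be the largest of these $k$ distances. Let $\phi(u)\in\mathbb R^p$ list the monomials in $u$ of degree less than $q$. The local fit of a function $g$ is

$$\mathcal L[g](y)=\sum_{i\in J(y)}\phi(0)^\top V(y)^{-1}\phi(X_i-y)\,g(X_i),$$

where

$$V(y)=\eta^2I+\sum_{i\in J(y)}\phi(X_i-y)\phi(X_i-y)^\top .$$

This is nearest-neighbour least squares, with a ridge smaller than every power of $1/N$.

For $T\le n^2$, the values $f^T(X_i)=X_{i+T}$ at design times belong to the record. The direct forecast of $X_T$ is $\mathcal L[f^T](X_0)$. The plain iterated forecast is $y_T$, where $y_0=X_0$ and $y_{t+1}=\mathcal L[f](y_t)$.

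We read (1) and (2) as statements about typical orbits, up to factors $N^{o(1)}$. In almost sure statements the $o(1)$ may depend on the orbit, but it is uniform over the stated range of times.

### 1.4 Related Work

The case $q=1$ is the method of analogues of Lorenz (1969), whose error is governed by the distance to the nearest past state. Boshernitzan (1993) and Barreira and Saussol (2001) bound such recurrence distances in terms of dimension, and Saussol (2006) shows that the bounds are sharp under rapid mixing. These results give the exponent $1/D$. They do not address whether the neighbours support a fit of higher degree.

For independent designs, higher-order rates are known for noiseless interpolation (Bauer et al., 2017), for regression on manifolds (Bickel and Li, 2007), and for regression on sets of small Minkowski dimension (Nakada and Imaizumi, 2020). For dynamical systems, Steinwart and Anghel (2009) and Hang and Steinwart (2017) analyse kernel methods under decay of correlations. Berry and Das (2023) relate the error of iterated forecasts to the exponents of the reconstructed system. We know of no earlier proof of (1) or (2) for $q\ge2$ on a general attractor.

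Sauer et al. (1998) showed that local linear fits create spurious Lyapunov exponents, and this is the mechanism behind our counterexample. Regularising local fits is established practice (Kugiumtzis et al., 1998). Restricting a learned model to states of low uncertainty is familiar from offline reinforcement learning (Kidambi et al., 2020).

The eluder dimension is due to Russo and Van Roy (2014). Grant and Leslie (2020) studied it for smooth functions of one variable, and Maran et al. (2024) for several variables. We prove the version we need from scratch, using the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014).

### 1.5 Key Contributions and Structure

Our main contribution is a forecaster which satisfies (2) for every system in the model, without knowing $D$, $\lambda$ or $\|f\|_q$. It remains accurate until nearly the time

$$T_N=\frac{q\log N}{D\lambda}.$$

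This reaches the entropy horizon whenever $q\ge D\lambda/h$. We give a matching lower bound under a standard recurrence condition.

We also prove (1) for the direct forecast, and we show that plain iteration violates (2) for a delay embedding of the doubling map.

Section 2 gives a stability theorem for local fits along any stationary process. Section 3 applies it to smooth dynamics, and Section 4 discusses what remains open. Most proofs are in the Appendices.

## 2 General Bound on the Fitting Error

In this section $(X_i)$ may be any stationary process in $B(0,R)$. We need two notions, dependence and width.

For a polynomial $P$ of degree less than $q$, let $|P|_y$ be the Euclidean norm of its coefficients when it is expanded about $y$. Call a point $x$ *$\eta$-dependent* on a finite list $z_1,\dots,z_m$ if every such $P$ satisfies

$$P(x)^2\le\sum_{i=1}^mP(z_i)^2+\eta^2|P|_0^2.\tag{4}$$

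Otherwise call $x$ *$\eta$-independent* of the list. Dependence persists when the list is enlarged.

Suppose the $z_i$ lie within distance $r$ of $x$. By Taylor's theorem, (4) then says that a smooth function which is small at the $z_i$ is small at $x$, up to an error of order $\sqrt m\,r^q+\eta$. It is thus a local form of the dependence which defines the eluder dimension.

The *leverage* $\ell$ and the *width* $W$ at $y$ are defined by

$$\ell(y)^2=\phi(0)^\top V(y)^{-1}\phi(0)=\sup_{P\ne0}\frac{P(y)^2}{\sum_{i\in J(y)}P(X_i)^2+\eta^2|P|_y^2},\tag{5}$$

$$W(y)=\ell(y)\big(\sqrt k\,\rho(y)^q+\eta\big).$$

The width can be computed from the record, and it bounds the error at every point, on or off the attractor.

**Proposition 1.** *There is $C_0=C_0(d,q)$ such that, for every $y\in\mathbb R^d$ and every $C^q$ map $g:\mathbb R^d\to\mathbb R^d$,*

$$|\mathcal L[g](y)-g(y)|\le C_0\|g\|_{q,B(y,\rho(y))}W(y),$$

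$$|\mathcal L[g](y)|\le\sqrt k\,\ell(y)\max_{i\in J(y)}|g(X_i)|.$$

The next theorem says that the leverage is bounded at the present state and along the near future.

**Theorem 1.** *There is $C=C(d,q,R)$ with the following property. For every stationary process in $B(0,R)$ and every $n\ge2$, with probability at least $1-Cn^{-2}$,*

$$\max_{0\le t\le n^2}\ell(X_t)\le C$$

*simultaneously for all $N$ with $\lceil\log_2N\rceil=n$ and all $k$ between $n^{10}$ and the size of the design. In particular, almost surely the bound holds for all large $N$.*

The proof, in Appendix A, observes the process only when it visits a small region. Few of these visits can be independent of their predecessors. The visits form a stationary sequence, so the present visit is unlikely to be one of the few. No density, ergodicity or mixing is needed.

## 3 Bounds for Smoother-than-Lipschitz Dynamics

We now return to the model of Section 1.3.

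### 3.1 Error Upper Bounds

We first establish the law for direct forecasts. The proof is in Appendix B.

**Theorem 2.** *Almost surely, uniformly for $1\le T\le n^2$,*

$$|\mathcal L[f^T](X_0)-X_T|\le N^{-q/D+o(1)}e^{q\lambda T}.$$

For iterated forecasts we add a correction which moves the forecast to a nearby point of small width. Put $L=\lceil n^{1/3}\rceil$, $\Lambda=2^{\sqrt n}$ and $\hat X_0=X_0$. The *guarded forecast* performs the following steps for $a=0,1,2,\dots$

1. Choose $z_a\in\mathbb R^d$ which minimises $|z-\hat X_{aL}|+\Lambda W(z)$ to within $\eta$.
2. Set $\hat X_{aL+s}=\mathcal L[f^s](z_a)$ for $1\le s\le L$.

A correction may multiply the current error by a constant. We correct only once every $L$ steps so that these constants do not change the exponent. Our main result is the following.

**Theorem 3.** *Almost surely, for every $\gamma\in(0,1)$ and uniformly for $1\le T\le(1-\gamma)T_N$, the guarded forecast satisfies*

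$$|\hat X_T-X_T|\le N^{-q/D+o(1)}e^{\lambda T}.$$

*Proof of Theorem 3:* We use two lemmas, both proved in Appendix B. The first controls the size of the neighbourhoods along the future orbit.

**Lemma 1.** *Almost surely, for every $A>0$, $\max_{0\le t\le An}\rho(X_t)\le N^{-1/D+o(1)}$.*

Together with Theorem 1, it shows that almost surely

$$\max_{0\le t\le An}W(X_t)\le N^{-q/D+o(1)}.\tag{6}$$

The second is a standard subadditive estimate for the growth of perturbations.

**Lemma 2.** *For every $\epsilon>0$ there are $\delta>0$, $K\ge1$ and a bounded function $\psi\ge0$ such that $S(s,t)=\sum_{s\le i<t}\psi(X_i)$ has the following properties.*

*(i) If matrices $B_i$ satisfy $\|B_i-Df(X_i)\|\le\delta$ for $s\le i<t$, then $\|B_{t-1}\cdots B_s\|\le Ke^{S(s,t)}$.*

*(ii) Almost surely, for every $A>0$, $S(s,t)\le(\lambda+\epsilon)(t-s)+o(n)$ uniformly for $0\le s\le t\le An$.*

We apply (i) through the identity

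$$f(y)-X_{i+1}=B(y-X_i),\qquad \|B-Df(X_i)\|\le\|f\|_q|y-X_i|,\tag{7}$$

where $B$ is the average of $Df$ over the segment from $X_i$ to $y$.

Fix $\epsilon<\gamma\lambda$. Put

$$e_a=|\hat X_{aL}-X_{aL}|,\qquad w=\eta+\Lambda\max_{0\le t\le T_N}W(X_t).$$

By (6), $w\le N^{-q/D+o(1)}$. We show by induction that, for $aL\le(1-\gamma)T_N$,

$$e_a+w\le(3K)^ae^{S(0,aL)}w.\tag{8}$$

This holds for $a=0$. Since $a=O(n/L)=o(n)$, we have $(3K)^a=N^{o(1)}$. Also $(\lambda+\epsilon)(1-\gamma)\le\lambda(1-\gamma^2)$. By Lemma 2(ii), the right side of (8) is therefore at most $N^{-\gamma^2q/D+o(1)}$.

Suppose (8) holds for $a$. The true state $X_{aL}$ is a candidate in step 1, so

$$|z_a-\hat X_{aL}|+\Lambda W(z_a)\le e_a+w.$$

In particular $|z_a-X_{aL}|\le2e_a+w$. The chain rule gives $\|f^s\|_q\le C_1^s$ for a constant $C_1\ge1$, so $C_0\|f^s\|_q\le\Lambda$ for $s\le L$ and large $N$. Proposition 1 now gives

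$$|\hat X_{aL+s}-f^s(z_a)|\le\Lambda W(z_a)\le e_a+w.$$

For $L$ steps, the orbit of $z_a$ stays within $C_1^L(2e_a+w)=o(1)$ of the true orbit. Hence (7) and Lemma 2(i) apply, and

$$|f^s(z_a)-X_{aL+s}|\le Ke^{S(aL,aL+s)}(2e_a+w).$$

Adding the last two bounds, we obtain for $1\le s\le L$

$$|\hat X_{aL+s}-X_{aL+s}|+w\le3Ke^{S(aL,aL+s)}(e_a+w).$$

The case $s=L$ completes the induction. The general case gives $|\hat X_T-X_T|\le N^{-q/D+o(1)}e^{(\lambda+\epsilon)T}$. Since $T=O(\log N)$, letting $\epsilon\to0$ along a sequence proves the theorem. $\square$

### 3.2 Failure of Plain Iteration

Some modification of plain iteration is necessary. Identify $\mathbb R^4$ with $\mathbb C^2$, and let $f(u,v)=(u^2,v^2)$, smoothly cut off outside $B(0,2)$. Let $\mu$ be the uniform measure on the curve

$$\Gamma(\theta)=(e^{i\theta},e^{2i\theta}).$$

This is the doubling map of the circle, observed at two consecutive times. It has $D=1$ and $\lambda=\log2$. For local linear fits, (2) predicts an error of at most $N^{-2+o(1)}2^T$.

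**Theorem 4.** *Take this system with $q=2$, and fix $0<a<3/2$. There is $c_0>0$ such that, almost surely for all large $N$, the plain iterated forecast satisfies*

$$|y_T-X_T|\ge c_0N^{-6}16^T\qquad\text{for }1\le T\le a\log_2N.$$

*Hence (2) fails by a power of $N$ at $T=\lfloor a\log_2N\rfloor$ for every $a\in(4/3,3/2)$.*

*Sketch of Proof of Theorem 4:* Affine functions restrict to $\Gamma$ as trigonometric polynomials of degree two. A linear fit therefore uses its three normal coefficients to match the second, third and fourth derivatives along the curve. As a result, the fitted map expands the normal directions by factors 4, 8 and 16. Every step adds an error of fixed sign and of size $(k/N)^6$ in the last of these directions. Appendix C gives the full proof, which also covers $\eta=0$.

### 3.3 Error Lower Bound

A forecaster who happens to guess $f$ makes no error, so a lower bound must allow the map to vary. We allow only maps which reproduce the record exactly and which converge to $f$. Let

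$$\mathcal F_N=\{\tilde f:\ \|\tilde f-f\|_q\le1/n,\ \ \tilde f(X_i)=X_{i+1}\text{ for }-N\le i<0\},$$

and define the local minimax error

$$\mathcal E_N(T)=\inf_{x\in\mathbb R^d}\ \sup_{\tilde f\in\mathcal F_N}|x-\tilde f^T(X_0)|.$$

We also need to exclude orbits which return unusually early. We assume that

$$r_N:=\min_{1\le|i|\le N}|X_i-X_0|=N^{-1/D+o(1)}\quad\text{almost surely.}\tag{9}$$

Saussol (2006) considers Lipschitz maps with positive entropy and superpolynomial decay of correlations for Lipschitz observables. He proves that, if the pointwise dimension is $D$ almost everywhere, then the first return time of almost every $x$ to $B(x,r)$ is $r^{-D+o(1)}$. If such a map is bi-Lipschitz on the support of $\mu$, applying his theorem to the map and its inverse gives (9).

**Theorem 5.** *Suppose (9) holds. Almost surely, for every $\gamma\in(0,1)$ and uniformly for $1\le T\le(1-\gamma)T_N$,*

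$$N^{-q/D-o(1)}e^{\lambda T}\le\mathcal E_N(T)\le\sup_{\tilde f\in\mathcal F_N}|\hat X_T-\tilde f^T(X_0)|\le N^{-q/D+o(1)}e^{\lambda T}.$$

The proof is in Appendix D.

### 3.4 Comparing Forecast Horizons

Under (9), Theorem 5 shows that both exponents in (2) are exact and that the guarded forecast attains them. For every $c>0$, the minimax error exceeds $N^{-c}$ before time $T_N$.

For a fixed tolerance, let $H_N$ be the number of steps before the error of the guarded forecast first exceeds it. Theorem 3 gives the following.

**Corollary 1.** *Almost surely, $\liminf_{N\to\infty}H_N/\log N\ge q/(D\lambda)$. If $\mu$ has entropy $h>0$, this is at least $1/h$ whenever $q\ge D\lambda/h$.*

This answers the question of Viswanath et al. (2013) for sufficiently smooth maps. For a $C^\infty$ system, a large enough $q$ attains any prescribed multiple of $\log N$.

Often $q=2$ suffices. Consider a $C^2$ diffeomorphism of a closed surface, with $h>0$ and exponents $\lambda>0>\lambda_2$. Young (1982) proved that the pointwise dimension is $D=h(1/\lambda+1/|\lambda_2|)$ almost everywhere. Thus $D\lambda/h=1+\lambda/|\lambda_2|$. Guarded linear fits therefore reach the entropy horizon when $\lambda+\lambda_2\le0$, and pass it when this inequality is strict.

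There is no conflict with the entropy bound, which limits forecasts that copy a stretch of the record. If a copy is wanted, we can also find one that is nearly the best. For $T\le(1-\gamma)T_N$, select the stretch of length $T$ which is uniformly closest to $\hat X_1,\dots,\hat X_T$. By the triangle inequality, its error is within $o(1)$ of that of the best stretch chosen with hindsight.

## 4 Conclusion

We have proved the scaling law for direct local polynomial forecasts, disproved it for plain iterated forecasts, and recovered it for guarded ones. The eluder argument enters twice. It shows that the true orbit stays where the record determines the map, and the associated width lets the forecaster stay there too.

Our results are asymptotic and concern noiseless observations of typical orbits. We have not treated mean squared errors, which rare states can dominate, or the cost of the minimisation in step 1. It remains open whether Theorem 2 holds with a bounded number of neighbours and no ridge.

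## A Proof of Theorem 1: General Bound

In this appendix $C$ denotes constants which depend only on $d$, $q$ and $R$.

*Proof of Proposition 1:* Let $v=V(y)^{-1}\phi(0)$ and $\alpha_i=v^\top\phi(X_i-y)$, so that $\mathcal L[g](y)=\sum_i\alpha_ig(X_i)$. We have

$$\sum_i\alpha_i^2+\eta^2|v|^2=v^\top V(y)v=\ell(y)^2.$$

Hence $\sum_i|\alpha_i|\le\sqrt k\,\ell(y)$, which gives the second claim.

For the first claim, treat each coordinate of $g$ separately. Let $P=\beta^\top\phi(\cdot-y)$ be its Taylor polynomial at $y$, and put $G=\|g\|_{q,B(y,\rho(y))}$. Then $|\beta|\le CG$, and $|g(X_i)-P(X_i)|\le CG\rho(y)^q$ for $i\in J(y)$, with $C$ depending only on $d$ and $q$. Also

$$\mathcal L[P](y)=v^\top(V(y)-\eta^2I)\beta=g(y)-\eta^2v^\top\beta .$$

The error is therefore at most $\eta\ell(y)|\beta|+CG\sqrt k\,\ell(y)\rho(y)^q$. $\square$

The next lemma is the eluder count.

**Lemma 3.** *Let $\eta\le1/2$. In any finite sequence of points of $B(0,R)$, at most $C\log(1/\eta)$ terms are $\eta$-independent of their predecessors.*

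*Proof.* Keep only the independent terms $x_1,\dots,x_m$. Each remains independent of the kept terms before it. Put $U_j=\eta^2I+\sum_{i\le j}\phi(x_i)\phi(x_i)^\top$. Independence says that $\phi(x_j)^\top U_{j-1}^{-1}\phi(x_j)>1$, so $\det U_j>2\det U_{j-1}$. The eigenvalues of $U_m$ are at most $\eta^2+Cm$. Thus $2^m\le(1+Cm\eta^{-2})^p$, which gives the bound. $\square$

For $j\in\mathbb Z$, partition $\mathbb R^d$ into half-open cubes of side $2^{-j}$, which we call cubes of level $j$. For such a cube $Q$, let

$$Q^*=\{x:\operatorname{dist}(x,Q)\le2\sqrt d\,2^{-j}\}.$$

At a fixed level these sets have bounded overlap, so

$$\sum_Q\mathbb P(X_0\in Q^*)\le C.\tag{10}$$

We use two classical facts about a stationary process and a set $U$ with $\mathbb P(X_0\in U)>0$. Given $X_0\in U$, the process almost surely visits $U$ infinitely often in both directions of time, and the successive visits, with the gaps between them, form a stationary sequence. Moreover, by Kac's lemma, the time $\sigma_\nu$ back to the $\nu$th previous visit satisfies

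$$\mathbb E\big(\sigma_\nu\mathbf 1\{X_0\in U\}\big)\le\nu.\tag{11}$$

*Proof of Theorem 1:* Put $\tau=2n^2$ and $b=\lfloor n^8/2\rfloor$, so that $b\tau\le k$. Fix a level $j$ and a time $t$. Let $Q$ be the cube containing $X_t$, and let $t_1>t_2>\cdots$ be the times before $t$ at which the process visits $Q^*$. Call $(t,j)$ *bad* if $X_t$ is $\eta$-independent of those among

$$X_{t_\tau},X_{t_{2\tau}},\dots,X_{t_{b\tau}}$$

which lie in $Q$.

We first show that bad pairs are rare. Fix $Q$ with $\mathbb P(X_0\in Q^*)>0$ and condition on $X_0\in Q^*$. Let $(Z_a)_{a\in\mathbb Z}$ be the states at every $\tau$th visit to $Q^*$, with $Z_0=X_0$. This sequence is stationary. Let $A_a$ be the event that $Z_a$ lies in $Q$ and is $\eta$-independent of those among $Z_{a-b},\dots,Z_{a-1}$ which lie in $Q$.

If $1\le a\le b$ and $A_a$ occurs, then $Z_a$ is also independent of those among $Z_1,\dots,Z_{a-1}$ which lie in $Q$. By Lemma 3, at most $Cn^2$ of $A_1,\dots,A_b$ can occur together. These events all have the same conditional probability as $A_0$. Hence

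$$\mathbb P\big(X_0\in Q,\ (0,j)\text{ is bad}\big)\le\frac{Cn^2}{b}\,\mathbb P(X_0\in Q^*).$$

By (10) and stationarity, any given pair $(t,j)$ is bad with probability at most $Cn^{-6}$. There are at most $Cn^4$ pairs with $0\le t\le n^2$ and $\eta\le2^{-j}\le2R$. So with probability at least $1-Cn^{-2}$ none of them is bad. This event depends on $n$, but not otherwise on $N$ or $k$.

Work on this event. Let $y=X_t$ with $0\le t\le n^2$, and write $\rho=\rho(y)\le2R$. If $\rho\le\sqrt d\,\eta$, then $|P(y)|\le|P(X_i)|+C\eta|P|_y$ for any $i\in J(y)$, and (5) gives $\ell(y)\le C$.

Otherwise choose $j$ with

$$\sqrt d\,2^{-j}<\rho\le2\sqrt d\,2^{-j}.$$

Then $\eta\le2^{-j}\le2R$, so $(t,j)$ is not bad. Since $B(y,\rho)\subset Q^*$, at least $k$ design times are visits to $Q^*$, and therefore $t_{b\tau}\ge-N$. Also $t_\tau\le t-\tau\le-n^2$. Thus $t_\tau,\dots,t_{b\tau}$ are all design times.

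Those whose states lie in $Q$ are at distance less than $\rho$ from $y$, so they belong to $J(y)$. Hence $y$ is $\eta$-dependent on $(X_i)_{i\in J(y)}$. Since $|P|_0\le C|P|_y$ for $|y|\le R$, (4) and (5) give $\ell(y)\le C$. The last assertion of the theorem follows from the Borel–Cantelli lemma. $\square$

## B Further Proofs for the Error Upper Bounds

### B.1 Proof of Lemma 1

Fix $\epsilon\in(0,1/4)$. We first bound the mass of small balls uniformly along the orbit. By (3), the increasing sets

$$G_m=\{x:\mu(B(x,r))\ge r^{D+\epsilon}/m\text{ for all }0<r\le1\}$$

cover almost every point. So almost surely $X_0\in G_m$ for some $m$ with $\mu(G_m)>0$. By the ergodic theorem, the visits to $G_m$ have a positive limiting frequency. Every $t\in[0,An]$ therefore has a visit time $s\in[0,t]$ with $t-s=o(n)$, uniformly in $t$.

Let $K_1\ge1$ be a Lipschitz constant of $f$. Then $f^{t-s}$ maps $B(X_s,rK_1^{-(t-s)})$ into $B(X_t,r)$. By invariance of $\mu$,

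$$\mu(B(X_t,r))\ge r^{D+\epsilon}2^{-o(n)}\qquad(0\le t\le An,\ 0<r\le1).\tag{12}$$

Now put $j=\lfloor n(1-4\epsilon)/(D+\epsilon)\rfloor$ and $\nu=\lceil2^{\epsilon n}\rceil$. Let $Q_t$ be the cube of level $j$ containing $X_t$, and let $\sigma(t)$ be the time from $t$ back to the $\nu$th previous visit to $Q_t^*$. Markov's inequality, (11) and (10) give

$$\mathbb P\big(\sigma(t)\mu(Q_t^*)>2^{2\epsilon n}\big)\le\sum_Q\nu\,\mu(Q^*)\,2^{-2\epsilon n}\le C2^{-\epsilon n}.$$

By the Borel–Cantelli lemma, almost surely for large $n$ this event occurs for no $t\in[0,n^2]$. Since $Q_t^*\supset B(X_t,2^{-j})$, (12) then gives

$$\sigma(t)\le2^{n-2\epsilon n+o(n)}\le N\qquad(0\le t\le An).$$

So all $\nu$ visits occur at times at least $-N$, and at most $2n^2$ of them fall outside the design. For large $N$ we have $\nu-2n^2\ge k$. Therefore $\rho(X_t)\le\operatorname{diam}Q_t^*\le5\sqrt d\,2^{-j}$. Letting $\epsilon\to0$ along a sequence completes the proof. $\square$

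### B.2 Proof of Lemma 2

Since $\lambda>0$, bounded convergence gives $m^{-1}\int\log(1+\|Df^m\|)\,d\mu\to\lambda$. Choose $m$ so that

$$\psi=m^{-1}\log(1+\|Df^m\|)$$

has mean at most $\lambda+\epsilon$. Choose $\delta\le1$ so small that perturbing each of $m$ matrices of norm at most $\|f\|_q$ by $\delta$ changes their product by at most 1. Then $\|B_{i+m-1}\cdots B_i\|\le e^{m\psi(X_i)}$.

Fix a residue $a$ modulo $m$. Split $[s,t)$ into full blocks of length $m$ which start at times congruent to $a$, and at most $2m$ remaining times. With $K=(1+\|f\|_q)^{2m}$, and using $\psi\ge0$, we get

$$\|B_{t-1}\cdots B_s\|\le K\exp\Big(m\sum_{s\le i<t,\ i\equiv a}\psi(X_i)\Big).$$

The geometric mean of these bounds over $a$ gives (i). The ergodic theorem gives $\max_{t\le An}|S(0,t)-t\int\psi\,d\mu|=o(n)$, and (ii) follows because $S(s,t)=S(0,t)-S(0,s)$. $\square$

### B.3 Proof of Theorem 2

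We first record a consequence of Lemma 2.

**Lemma 4.** *Almost surely the following holds for all $A,c>0$. Uniformly over $0\le s\le t\le An$ and over $y$ with $|y-X_s|e^{\lambda(t-s)}\le N^{-c}$,*

$$|f^{t-s}(y)-X_t|\le N^{o(1)}e^{\lambda(t-s)}|y-X_s|,\qquad\|Df^{t-s}(y)\|\le N^{o(1)}e^{\lambda(t-s)}.$$

*Proof.* Take $\epsilon$ so small that $e^{\epsilon An}\le N^{c/2}$ for large $N$. We show by induction on $i\in[s,t]$ that

$$|f^{i-s}(y)-X_i|\le Ke^{S(s,i)}|y-X_s|.$$

By Lemma 2(ii), the right side is at most $N^{-c/2+o(1)}$. So if the bound holds before time $i$, the matrices in (7) at those times satisfy the hypothesis of Lemma 2(i), and the bound holds at time $i$.

The matrices $Df(f^{i-s}(y))$ satisfy that hypothesis too, so $\|Df^{t-s}(y)\|\le Ke^{S(s,t)}$. Apply Lemma 2(ii) and let $\epsilon\to0$. $\square$

*Proof of Theorem 2:* Fix $\gamma\in(0,1)$, and suppose first that $T\le(1-\gamma)\log N/(D\lambda)$. Let $y\in B(X_0,\rho(X_0))$ and $y^{(s)}=f^s(y)$. By Lemmas 1 and 4,

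$$|y^{(s)}-X_s|e^{\lambda(T-s)}\le N^{-\gamma/D+o(1)}\qquad(0\le s\le T).$$

A second application of Lemma 4 gives $\|Df^{t-s}(y^{(s)})\|\le N^{o(1)}e^{\lambda(t-s)}$ for $0\le s\le t\le T$.

We claim that $\|D^jf^t(y)\|\le N^{o(1)}e^{j\lambda t}$ for $1\le j\le q$ and $t\le T$. We have just shown this for $j=1$. For $j\ge2$, the chain rule gives

$$D^jf^{s+1}(y)=Df(y^{(s)})D^jf^s(y)+R_{j,s}.$$

Here $R_{j,s}$ is a sum of boundedly many terms $D^lf(y^{(s)})[D^{j_1}f^s(y),\dots,D^{j_l}f^s(y)]$, with $l\ge2$, each $j_i\ge1$ and $j_1+\dots+j_l=j$. By induction on $j$, $\|R_{j,s}\|\le N^{o(1)}e^{j\lambda s}$. The claim now follows from $t=O(n)$ and

$$D^jf^t(y)=\sum_{s<t}Df^{t-s-1}(y^{(s+1)})R_{j,s}.$$

Thus $\|f^T\|_{q,B(X_0,\rho(X_0))}\le N^{o(1)}e^{q\lambda T}$. Proposition 1 and (6) give the required bound for these $T$.

For larger $T$, the second bound of Proposition 1 and Theorem 1 show that the error is $O(\sqrt k)=N^{o(1)}$. Meanwhile $N^{-q/D}e^{q\lambda T}\ge N^{-\gamma q/D}$. So the required bound holds for all $T\le n^2$ up to a factor $N^{\gamma q/D}$, and we let $\gamma\to0$. $\square$

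## C Proof of the Failure of Plain Iteration

We prove Theorem 4. Put $r=\pi k/N$, so that $N^{-1}\le r\le N^{-1+o(1)}$.

**Step 1: the neighbours are equidistributed.** We may write $X_i=\Gamma(\theta_i)$, where $\theta_i=2\pi\sum_{l\ge1}\omega_{i+l}2^{-l}$ and the $\omega_l$ are independent fair bits. Let $j=n-\lceil4\log_2n\rceil$, and divide the circle into $2^j$ dyadic arcs.

Whether $\theta_i$ lies in a given arc depends only on $\omega_{i+1},\dots,\omega_{i+j}$. Within one residue class of design times modulo $j$, these events are independent, and their expected number is of order $n^3$. By Chernoff's bound, a relative deviation greater than $n^{-1/2}$ has probability $e^{-\Omega(n^2)}$. This is summable over arcs, residue classes and $N$.

So almost surely each dyadic arc contains $(1+o(1))N2^{-j}$ design points, uniformly over arcs, and this number is $o(k)$. It follows that every arc of length $xr$, with $0\le x\le4$, contains $(x/2+o(1))k$ design points.

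Let $y$ be within distance $1/n$ of the curve, and let $\Gamma(c)$ be its nearest point. The function $F(\theta)=|y-\Gamma(c+\theta)|^2$ has $F'(0)=0$. In $C^2$ norm it is within $O(1/n)$ of $4-2\cos\theta-2\cos2\theta$, which vanishes only at $\theta=0$ and has second derivative 10 there. Hence

$$F(\theta)-F(0)=(5+o(1))\theta^2\quad\text{for }|\theta|\le2r,$$

and $F(\theta)-F(0)\ge(20-o(1))r^2$ on the rest of the circle.

The $k$ neighbours of $y$ therefore include all design points with $|\theta_i-c|\le(1-o(1))r$, and none with $|\theta_i-c|\ge(1+o(1))r$. So the empirical moments of $(\theta_i-c)/r$ over $J(y)$ converge to those of the uniform law on $[-1,1]$, uniformly in such $y$.

**Step 2: coordinates.** For $l\ge0$ define

$$\varphi_{2l}(\theta)=(1-\cos\theta)^l,\qquad\varphi_{2l+1}(\theta)=(1-\cos\theta)^l\sin\theta.$$

The double angle formulas give the following, with the right sides evaluated at $\theta$:

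$$\begin{aligned}\varphi_1(2\theta)&=2\varphi_1-2\varphi_3,&\qquad\varphi_3(2\theta)&=8\varphi_3-12\varphi_5+4\varphi_7,\\ \varphi_2(2\theta)&=4\varphi_2-2\varphi_4,&\varphi_4(2\theta)&=16\varphi_4-16\varphi_6+4\varphi_8.\end{aligned}\tag{13}$$

Restriction to $\Gamma$ identifies the affine functions on $\mathbb R^4$ with the span of $\varphi_0,\dots,\varphi_4$. For $0\le l\le4$, let $m_l(\cdot,c)$ be the affine function with $m_l(\Gamma(c+\theta),c)=\varphi_l(\theta)$. Then $m_0=1$, and $m=(m_1,\dots,m_4)$ is a system of affine coordinates centred at $\Gamma(c)$. By rotational symmetry, $|m(y,c)|$ is comparable to $|y-\Gamma(c)|$ with absolute constants.

We need two facts about the nearest point $\Gamma(c')$ to $y$. First, the affine function $\langle\cdot-\Gamma(c'),\Gamma'(c')\rangle$ vanishes at $y$ and restricts to $\sin\theta+2\sin2\theta=5\varphi_1-4\varphi_3$. Thus

$$m_1(y,c')=\tfrac45m_3(y,c').\tag{14}$$

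Second, for any $c$ we have $|c'-c|=O(|y-\Gamma(c)|)$, and

$$m_l(y,c')=\varphi_l(c-c')+\nabla m_l(\cdot,c')\cdot(y-\Gamma(c)).$$

The gradient depends smoothly on $c'$, and $\varphi_l(\theta)=O(\theta^2)$ for $l\ge2$. Therefore

$$m_l(y,c')=m_l(y,c)+O(|y-\Gamma(c)|^2),\qquad l=2,3,4.\tag{15}$$

**Step 3: one iteration.** Let $y$ and $c$ be as in Step 1, and write $m=m(y,c)$. We have $r^{-l}\varphi_l(rx)\to2^{-\lfloor l/2\rfloor}x^l$ uniformly on bounded sets. By Step 1, the rescaled normal equations of the fit converge to those for projection onto quartic polynomials in $L^2[-1,1]$.

In particular, the least eigenvalue of the unregularised Gram matrix is at least a constant times $r^8$. The ridge thus changes the fit by $O(k\eta^2r^{-16})=o(r^7)$. We absorb this into the error terms and work with ordinary least squares, which commutes with affine maps of the response.

For $l\le4$, the responses $\varphi_l(\theta_i-c)$ are fitted exactly, and the fitted value at $y$ is $m_l$. For $5\le l\le8$, convergence of the normal equations shows that the fitted value is

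$$M_l=\sum_{i=0}^4r^{l-i}(\beta_{li}+o(1))\,m_i$$

for constants $\beta_{li}$. The projection of $x^6$ onto quartics is $x^6$ minus the monic Legendre polynomial of degree six. Its value at zero is $5/231$, so $\kappa:=\beta_{60}=5/1848>0$. Consequently

$$M_5=O(r^5+r|m|),\qquad M_6=(\kappa+o(1))r^6+O(r^2|m|),\qquad M_7,M_8=O(r^7+r^3|m|).$$

Let $y'=\mathcal L[f](y)$. Since $m_l(X_{i+1},2c)=\varphi_l(2(\theta_i-c))$, the coordinates $m_l(y',2c)$ are obtained from (13) by replacing each $\varphi_l$ on the right with its fitted value. In particular $|y'-\Gamma(2c)|=O(|m|+r^5)$.

Let $m'$ be the coordinates of $y'$ about its own nearest point. By (15),

$$\begin{aligned}m_2'&=4m_2-2m_4+O(r^7+|m|^2),\\ m_3'&=8m_3+O(r^5+r|m|+|m|^2),\\ m_4'&=16m_4-(16\kappa+o(1))r^6+O(r^2|m|+|m|^2).\end{aligned}\tag{16}$$

**Step 4: many iterations.** Let $m(t)$ be the coordinates of $y_t$ about its nearest point, so that $m(0)=0$. Put

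$$\bar T=\lfloor a\log_2N\rfloor,\qquad u_t=r^58^t+r^616^t.$$

Since $a<3/2$, both $u_{\bar T}$ and $r^44^{\bar T}$ are bounded by a negative power of $N$.

We show by induction that $|m(t)|\le Bu_t$ for $t\le\bar T$, where $B$ is a large absolute constant. Suppose this holds for all $s<t$. For large $N$, each such $y_s$ is within $1/n$ of the curve, so (16) applies. We have

$$\sum_{s<t}16^{-s}(r^2u_s+u_s^2)=O\big(r^7+\bar Tr^8+r^{10}4^{\bar T}+r^{12}16^{\bar T}\big)=o(r^6).$$

The last line of (16) therefore gives

$$m_4(t)=-\big(\tfrac{16}{15}\kappa+o(1)\big)r^6(16^t-1).\tag{17}$$

Next, $u_s\le8^{s-t}u_t$, so

$$\sum_{s<t}8^{t-s}(ru_s+u_s^2)\le\bar T(r+u_{\bar T})u_t=o(u_t).$$

The first two lines of (16), with (17) at the earlier times, now give

$$|m_3(t)|\le Cr^58^t+o(u_t),\qquad|m_2(t)|\le Cr^616^t+o(u_t),$$

where $C$ does not depend on $B$. Together with (14) and (17), these bounds close the induction.

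Finally, $X_T$ lies on the curve, so $|y_T-X_T|$ is at least a constant times $|m_4(T)|$. The theorem follows from (17) and $r\ge1/N$. $\square$

## D Proof of the Error Lower Bound

We prove Theorem 5. Throughout, $1\le T\le(1-\gamma)T_N$. The middle inequality holds by the definition of $\mathcal E_N$.

**The left inequality.** By Oseledets' theorem, there is almost surely a unit vector $v$ with $t^{-1}\log|Df^t(X_1)v|\to\lambda$. None of these vectors vanishes, so uniformly in $T$,

$$|Df^{T-1}(X_1)v|\ge N^{-o(1)}e^{\lambda T}.\tag{18}$$

Let $\chi$ be a smooth function which vanishes outside the open unit ball and has $\chi(0)=1$. Put

$$\zeta=\frac{r_N^q}{n\|\chi\|_q},\qquad\tilde f(x)=f(x)+\zeta\,\chi\Big(\frac{x-X_0}{r_N}\Big)v.$$

By (9), $\zeta=N^{-q/D+o(1)}$. For large $N$ we have $r_N\le1$, so $\|\tilde f-f\|_q\le1/n$. The perturbation vanishes at $X_{-N},\dots,X_{-1}$. Hence $\tilde f\in\mathcal F_N$.

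Let $\tilde X_t=f^{t-1}(X_1+\zeta v)$ and $\Delta_t=\tilde X_t-X_t$. Since $\zeta e^{\lambda T}\le N^{-\gamma q/D+o(1)}$, Lemma 4 gives

$$|\Delta_t|\le N^{o(1)}\zeta e^{\lambda t}\qquad(1\le t\le T).$$

Applying (9) with $\lceil T_N\rceil$ in place of $N$ gives $|X_t-X_0|\ge(\log N)^{-1/D-o(1)}$ for these $t$. Both $|\Delta_t|$ and $r_N$ are bounded by a negative power of $N$, so $\tilde X_t$ never enters $B(X_0,r_N)$. It follows that $\tilde X_t=\tilde f^t(X_0)$.

By Taylor's theorem, $\Delta_{t+1}=Df(X_t)\Delta_t+\xi_t$ with $|\xi_t|\le\|f\|_q|\Delta_t|^2$. Thus

$$\Delta_T=\zeta Df^{T-1}(X_1)v+\sum_{t=1}^{T-1}Df^{T-t-1}(X_{t+1})\xi_t.$$

By Lemma 4, the sum has norm at most $N^{o(1)}(\zeta e^{\lambda T})^2$. By (18), this is negligible beside the first term. So $|\Delta_T|\ge N^{-q/D-o(1)}e^{\lambda T}$. Since $f$ and $\tilde f$ both belong to $\mathcal F_N$, we have $\mathcal E_N(T)\ge|\Delta_T|/2$.

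**The right inequality.** Now let $\tilde f$ be any member of $\mathcal F_N$, and put $g=\tilde f-f$. Then $g$ vanishes at the design points, so $\mathcal L[g]=0$. By Proposition 1 and (6),

$$\max_{0\le t\le T_N}|g(X_t)|\le C_0\max_{0\le t\le T_N}W(X_t)=:w\le N^{-q/D+o(1)}.$$

The differences $\Delta_t=\tilde f^t(X_0)-X_t$ satisfy $\Delta_0=0$ and $\Delta_{t+1}=B_t\Delta_t+g(X_t)$. Here $B_t$ is the average of $D\tilde f$ over the segment from $X_t$ to $X_t+\Delta_t$, so

$$\|B_t-Df(X_t)\|\le1/n+\|f\|_q|\Delta_t|.$$

Take $\epsilon<\gamma\lambda$ in Lemma 2. We claim that $|\Delta_t|\le tKe^{S(0,t)}w$ for $t\le T$. The right side is at most $N^{-\gamma^2q/D+o(1)}$. So if the claim holds before time $t$, Lemma 2(i) applies to $B_0,\dots,B_{t-1}$, and solving the recursion gives the claim at time $t$.

Letting $\epsilon\to0$, we obtain $|\Delta_T|\le N^{-q/D+o(1)}e^{\lambda T}$ uniformly over $\mathcal F_N$. Theorem 3 and the triangle inequality complete the proof. $\square$
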